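\documentclass[12pt]{article}
\usepackage{hyperref,latexsym,amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\nn}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\cat}{{}^{\frown}}

\begin{document}

\title{\textbf{On Some Nonseparable Polyhedral Banach Spaces without Smooth or Locally Polyhedral Renormings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} A Banach space is polyhedral if the finite-dimensional sections of its unit ball are polytopes. We construct, in ZFC, a polyhedral Banach space of density continuum which, under every equivalent norm, contains an isometric copy of every separable polyhedral Banach space. It has no equivalent norm that is G\^ateaux differentiable, strictly convex, strongly subdifferentiable, or locally dependent on finitely many coordinates. Each of its bounded convex bodies has a normal cone which is not generalized polyhedral, and it admits no locally finite tiling by such bodies. This answers in the negative three equivalent questions recorded by De Bernardi, del R\'{\i}o, Russo and Somaglia. We also construct a renormed space $C_0(K)$ which satisfies the stronger polyhedrality condition (V) and for which all these consequences hold, except the one on strong subdifferentiability.
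\end{quote}

\section{Introduction}

There are two natural ways of carrying the notion of polytope over to an infinite-dimensional space. One can keep the description by finitely many linear inequalities, or one can ask that all finite-dimensional sections be polytopes. This paper concerns the gap between the two approaches.

\medskip
We first recall what the former approach gives. Following Bonnans and Shapiro \cite[Definition~2.195]{BS}, one calls a finite intersection of closed half-spaces a \textit{polyhedral convex set} (pcs). The intersection of a pcs with a closed affine subspace is a \textit{generalized polyhedral convex set} (gpcs). Luan, Yao and Yen \cite{LYY} extended the calculus of \cite[Section~19]{Rockafellar} to these sets. In particular, \textit{the normal cones to a gpcs, and the subdifferentials of a proper function whose epigraph is a gpcs, are again generalized polyhedral} \cite[Theorem~4.1 and Proposition~4.15]{LYY}. A bounded gpcs is finite-dimensional, however. As pointed out in \cite{LYY}, the theory therefore leaves out the unit ball of $c_0$, which is a polytope in the sense of Maserick \cite{Maserick}. Its local results still apply to that ball, which agrees with a pcs near each of its points.

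\medskip
The latter approach is due to Klee \cite{Klee}. A Banach space is \textit{polyhedral} if the unit ball of each of its finite-dimensional subspaces is a polytope. Durier and Papini \cite{DP} and Fonf and Vesel\'y \cite{FV} compared a chain of conditions leading from Maserick's definition to Klee's. The ones needed here are
\begin{equation}\label{chain}
{\rm (IV)}\ \Longrightarrow\ {\rm (V)}\ \Longrightarrow\ {\rm (VI)}\ \Longrightarrow\ \text{polyhedral};
\end{equation}
see Definition~\ref{def_poly}. Under (IV) the unit ball is locally a pcs. None of the implications in \eqref{chain} can be reversed.

\medskip
For separable spaces the gap is closed by a change of norm: \textit{every separable polyhedral Banach space has an equivalent norm satisfying} (IV); see \cite[Theorem~1.6]{FV}. Such a space also has a locally finite tiling by bounded convex bodies \cite{Fonf}, a $C^\infty$ norm depending locally on finitely many coordinates (an \textit{LFC norm}) \cite{Hajek}, and an analytic norm \cite{DFH}.

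\medskip
In the nonseparable case, Fonf, Pallares, Smith and Troyanski \cite{FPST1,FPST2} have developed methods of polyhedral renorming. For spaces of continuous functions on trees, their criterion for a polyhedral renorming agrees with Haydon's criterion \cite{Haydon99} for a Fr\'echet differentiable one. Recently, De Bernardi, del R\'{\i}o, Russo and Somaglia \cite[Section~1]{DRRS} recorded the following questions as open, and proved that they are equivalent. \textit{Does every polyhedral Banach space have an equivalent polyhedral LFC norm? Does it have an equivalent polyhedral norm with property $(\Delta)$, that is, one whose subdifferential at each nonzero point is a finite-dimensional polytope? Does it have a locally finite tiling by bounded convex bodies?} In the language of \cite{LYY}, one asks whether the ball of a polyhedral space can always be replaced by a ball to which the polyhedral calculus applies locally.

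\medskip
Our aim is to answer these questions in the negative. We do so by means of a much stronger statement (Theorem~\ref{main}): \textit{There is a polyhedral Banach space of density continuum which, under every equivalent norm, contains an isometric copy of every separable polyhedral Banach space.} Thus, if a property of norms passes to closed subspaces and can be achieved on every polyhedral Banach space by renorming, then every separable polyhedral Banach space has it already. In particular, a polyhedral Banach space need not have an equivalent G\^ateaux differentiable norm, or an equivalent strictly convex one. With the help of a second example, of the form $C_0(K)$, we show that the first and the last implications in \eqref{chain} cannot be reversed even up to isomorphism. No axiom beyond ZFC is used.

\medskip
Isometric structure that survives every renorming goes back to Day \cite{Day} and to Partington \cite{Partington}, who found an isometric copy of $\ell_\infty$ in every renorming of $\ell_\infty(\Gamma)$ for uncountable $\Gamma$. Haydon \cite{Haydon90} used a tree of height $\omega_1$ to obtain an Asplund space with no G\^ateaux differentiable renorming. None of those spaces is isomorphically polyhedral. We borrow from these works the stabilization argument of Lemma~\ref{stabilize}. The device of recording all earlier choices in a label is familiar from almost disjoint families of large chromatic number \cite{EH} and from Shelah's black boxes \cite{Shelah}. The shape of our norm recalls the use of Talagrand operators in \cite{FPST1}. The new point is that one can adjoin enough infinite sums to defeat every renorming, while all finite-dimensional sections remain polytopes.

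\medskip
Section 2 constructs the spaces and proves that they are polyhedral. Section 3 studies their equivalent norms and gives the two examples. Section 4 draws the consequences for subdifferentials, normal cones, and tilings.

\section{A Class of Polyhedral Banach Spaces}

All spaces in this paper are real. For a Banach space $X$, we write $B_X$ for the closed unit ball, $S_X$ for the unit sphere, and $X^*$ for the dual space. The subdifferential of the norm at $x\neq0$ is
$$\partial\|\cdot\|(x)=\big\{f\in S_{X^*}\mid f(x)=\|x\|\big\}.$$
The cardinality of the continuum is denoted by $\mathfrak c$.

\begin{Definition}\label{def_poly}{\rm (See \cite{DP,FV} and \cite[Section~2]{DRRS}) The norm of $X$ has property (IV), (V), (VI), or $(\Delta)$ if the corresponding condition below holds for every $x\in S_X$:
\begin{description}
\item{\rm (IV)} $f(x)<1$ for every weak$^*$ cluster point $f$ of ${\rm ext}\,B_{X^*}$;
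\item{\rm (V)} $\sup\{f(x)\mid f\in{\rm ext}\,B_{X^*},\ f(x)<1\}<1$;
\item{\rm (VI)} the segment $[x,y]$ lies in $S_X$ for all $y\in S_X$ sufficiently close to $x$;
\item{$(\Delta)$} $\partial\|\cdot\|(x)$ has finitely many extreme points.
\end{description}}
\end{Definition}

A seminorm on a finite-dimensional space is \textit{polyhedral} if it is the maximum of finitely many linear functionals. Finite sums and finite maxima of polyhedral seminorms are polyhedral. A Banach space is polyhedral exactly when its norm is polyhedral on each finite-dimensional subspace.

\medskip
Let $\mathcal E=(E_i)_{i\in I}$ be a family of nonzero separable Banach spaces, where $\emptyset\neq I\subset\mathbb R$. For each $i\in I$ fix unit vectors $v_{i,n}\in E_i$, $n\geq1$, such that
\begin{equation}\label{dense}
\{\pm v_{i,n}\mid n\geq m\}\ \text{ is dense in } S_{E_i}\ \text{ for every } m.
\end{equation}
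Fix also norm-one functionals $\varphi_{i,n}\in E_i^*$ with $\varphi_{i,n}(v_{i,n})=1$. If $E_i=\mathbb R$, we take $v_{i,n}=1$ for all $n$. We are going to associate a Banach space $X_{\mathcal E}$ with these data.

\medskip
Let $\Lambda$ be the set of all hereditarily countable sets. We need only three facts about it: $\Lambda$ has cardinality $\mathfrak c$, it contains the real numbers, and it contains every sequence of its own elements whose length is a finite or countable ordinal. Let $T\subset\Lambda$ be the set of all such sequences. We write $t\preceq s$ if $s$ extends $t$, and $t\cat c$ for the sequence $t$ followed by one more term $c\in\Lambda$. Every increasing sequence $t_1\preceq t_2\preceq\cdots$ has an upper bound in $T$, namely its union. Tuples are regarded as finite sequences.

\begin{Definition}\label{def_nodes}{\rm Let $\Gamma_0=\{(t,i,\emptyset)\mid t\in T,\ i\in I\}$. For $0<\alpha<\omega_1$, let $\Gamma_\alpha$ consist of the triples $\gamma=(t,i,\pi)$, where $t\in T$, $i\in I$, and $\pi=(\pi_n)_{n\geq1}$ is a sequence of quadruples
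$$\pi_n=(\xi_n,\beta_n,k_n,\sigma_n)\in\mathbb R\times\Big(\bigcup_{\alpha'<\alpha}\Gamma_{\alpha'}\Big)\times\{1,2,\dots\}\times\{-1,1\}$$
such that, for every $n$, the first component of $\beta_n$ extends $t\cat c_n(\gamma)$, where
\begin{equation}\label{label}
c_n(\gamma):=(i,\pi_1,\dots,\pi_{n-1},\xi_n).
\end{equation}
The elements of $\Gamma:=\bigcup_{\alpha<\omega_1}\Gamma_\alpha$ are called \textit{nodes}. For a node $\gamma=(t,i,\pi)$, we call $t(\gamma):=t$ its \textit{address}, $\gamma(n):=\beta_n$ its $n$th \textit{child}, and $c_n(\gamma)$ its $n$th \textit{label}. Its \textit{rank} is the least $\alpha$ with $\gamma\in\Gamma_\alpha$.}
\end{Definition}

By induction, all nodes and labels belong to $\Lambda$. So the definition makes sense, and $\Gamma$ has cardinality $\mathfrak c$. The children of a node have smaller rank than the node itself. Nodes of rank $0$ have neither children nor labels, and statements about these are then void. Since $\omega_1$ has uncountable cofinality, every triple satisfying the above conditions with all $\beta_n\in\Gamma$ is a node. For $\gamma=(t,i,\pi)$ we write $E_\gamma$, $v_{\gamma,n}$, $\varphi_{\gamma,n}$ in place of $E_i$, $v_{i,n}$, $\varphi_{i,n}$.

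\medskip
By recursion on the rank, put
$$H_\gamma=\{\gamma\}\cup\bigcup_{n\geq1}H_{\gamma(n)},\qquad
U_{\gamma,m}=\{\gamma\}\cup\bigcup_{n>m}H_{\gamma(n)}\quad(m\geq0).$$
The set $H_\gamma$ is countable, and
\begin{equation}\label{address}
t(\gamma)\cat c_n(\gamma)\preceq t(\beta)\quad\text{for all }\beta\in H_{\gamma(n)}.
\end{equation}
The labels of $\gamma$ have different lengths. Hence the sets $H_{\gamma(n)}$ are pairwise disjoint, and they do not contain $\gamma$.

\medskip
Let $Z$ be the Banach space of all families $z=(z(\beta))_{\beta\in\Gamma}$ with $z(\beta)\in E_\beta$ and $\|z\|_\infty:=\sup_\beta\|z(\beta)\|<\infty$. We define linear isometric embeddings $J_\gamma:E_\gamma\to Z$, again by recursion on the rank. In the notation of Definition~\ref{def_nodes}, put $x_{\gamma,n}=\sigma_nJ_{\beta_n}v_{\beta_n,k_n}$ and
\begin{equation}\label{def_J}
(J_\gamma v)(\beta)=\begin{cases}
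v&\text{if }\beta=\gamma,\\
\varphi_{\gamma,n}(v)\,x_{\gamma,n}(\beta)&\text{if }\beta\in H_{\gamma(n)},\\
0&\text{if }\beta\notin H_\gamma.
\end{cases}
\end{equation}
Thus, apart from its value at $\gamma$, the vector $J_\gamma v$ is the pointwise sum of the disjointly supported vectors $\varphi_{\gamma,n}(v)x_{\gamma,n}$.

\begin{Definition}\label{def_X}{\rm Let $X_{\mathcal E}$ be the closed linear span of $\bigcup_{\gamma\in\Gamma}J_\gamma(E_\gamma)$ in $Z$. For each $\gamma$, choose weights $\lambda_{\gamma\beta}\in(0,\frac14]$, $\beta\in H_\gamma$, of which only finitely many exceed any given positive number. For $z\in X_{\mathcal E}$, put $R_\gamma z=z-J_\gamma(z(\gamma))$ and
$$q_\gamma(z)=\sup_{\beta\in H_\gamma}\lambda_{\gamma\beta}\|(R_\gamma z)(\beta)\|,\qquad p_\gamma(z)=\|z(\gamma)\|+q_\gamma(z).$$
We equip $X_{\mathcal E}$ with the norm $\|z\|=\sup_{\gamma\in\Gamma}p_\gamma(z)$.}
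\end{Definition}

Since $\|(R_\gamma z)(\beta)\|\leq\|z(\beta)\|+\|z(\gamma)\|$, we have
\begin{equation}\label{bound_q}
q_\gamma(z)\leq\frac12\sup_{\beta\in H_\gamma}\|z(\beta)\|.
\end{equation}
Hence $\|z\|_\infty\leq\|z\|\leq\frac32\|z\|_\infty$, and $X_{\mathcal E}$ is a Banach space. It is generated by $\mathfrak c$ separable subspaces, and the nodes of rank $0$ provide $\mathfrak c$ disjointly supported unit vectors. So its density is $\mathfrak c$.

\begin{Theorem}\label{polyhedral}
If all the spaces $E_i$ are polyhedral, then $X_{\mathcal E}$ is polyhedral.
\end{Theorem}

The proof rests on three lemmas.

\begin{Lemma}\label{combinatorics}
Let $\gamma\in\Gamma$.
\begin{description}
\item{\rm (a)} If $\beta\in H_\gamma$ and $v\in E_\gamma$, then $H_\beta\subset H_\gamma$ and $R_\beta(J_\gamma v)$ vanishes on $H_\beta$.
\item{\rm (b)} If $\delta\in\Gamma\setminus H_\gamma$, then $U_{\delta,m}\cap H_\gamma=\emptyset$ for some $m$.
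\item{\rm (c)} For any choice of integers $m(\beta)\geq0$, $\beta\in\Gamma$, the set $H_\gamma$ is covered by finitely many of the sets $U_{\beta,m(\beta)}$.
\end{description}
\end{Lemma}
\noindent{\bf Proof.} Each assertion is proved by induction on the rank of $\gamma$.

(a) The case $\beta=\gamma$ is trivial. If $\beta\in H_{\gamma(n)}$, observe that on $H_{\gamma(n)}$ the vector $J_\gamma v$ agrees with $J_{\gamma(n)}w$ for some $w\in E_{\gamma(n)}$. Now apply the induction hypothesis to $\gamma(n)$.

(b) We must show that $H_\gamma$ meets only finitely many of the sets $H_{\delta(n)}$. We use \eqref{address} and distinguish four cases.

If $t(\gamma)$ and $t(\delta)$ are incomparable, then $H_\gamma\cap H_\delta=\emptyset$.

If $t(\gamma)$ properly extends $t(\delta)$, then there is a single $c$ such that all the addresses of nodes in $H_\gamma$ extend $t(\delta)\cat c$. So $H_\gamma$ meets at most one $H_{\delta(n)}$.

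If $t(\gamma)=t(\delta)$, then $H_\gamma$ can meet $H_{\delta(n)}$ only if $c_n(\delta)$ is a label of $\gamma$, that is, only if $c_n(\delta)=c_n(\gamma)$. If this happened for infinitely many $n$, then \eqref{label} would give $\gamma=\delta$, which is excluded.

Finally, if $t(\delta)$ properly extends $t(\gamma)$, then $H_\delta$ does not contain $\gamma$ and meets at most one of the sets $H_{\gamma(k)}$. As $\delta\notin H_{\gamma(k)}$, the induction hypothesis applies to $\gamma(k)$.

(c) The set $H_\gamma\setminus U_{\gamma,m(\gamma)}$ is the union of finitely many sets $H_{\gamma(n)}$, and the induction hypothesis applies to each of them. $\hfill\Box$

\begin{Lemma}\label{decay}
Let $z\in X_{\mathcal E}$.
\begin{description}
\item{\rm (a)} For every $\varepsilon>0$, the set $\{\beta\mid\|z(\beta)\|>\varepsilon\}$ is contained in a finite union of sets $H_\gamma$.
\item{\rm (b)} For every node $\gamma$ of positive rank,
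$$d_{\gamma,n}(z):=\sup_{\beta\in H_{\gamma(n)}}\|(R_\gamma z)(\beta)\|\to0\quad\text{as }n\to\infty.$$
\end{description}
\end{Lemma}
\noindent{\bf Proof.} Each of the two conditions defines a closed linear subspace. So we may suppose that $z=J_\delta v$, and then (a) is clear. If $\gamma\in H_\delta$, then $d_{\gamma,n}(z)=0$ for all $n$ by Lemma~\ref{combinatorics}(a). If $\gamma\notin H_\delta$, then $z(\gamma)=0$ and $R_\gamma z=z$. By Lemma~\ref{combinatorics}(b), $z$ vanishes on $H_{\gamma(n)}$ for all large $n$. $\hfill\Box$

\begin{Lemma}\label{domination}
Let $q,r_1,r_2,\dots$ be seminorms on a finite-dimensional space $F$. If every $r_n$ vanishes on $\ker q$ and $r_n\to0$ pointwise, then $r_n\leq\frac12q$ for all large $n$.
\end{Lemma}
\noindent{\bf Proof.} Passing to $F/\ker q$, we may assume that $q$ is a norm and $F\neq\{0\}$. Take a basis $e_1,\dots,e_k$ and a constant $C$ with $\sum_j|a_j|\leq Cq(\sum_ja_je_j)$ for all scalars $a_j$. Then $r_n\leq C\big(\max_jr_n(e_j)\big)q$, and the factor in front of $q$ tends to $0$. $\hfill\Box$

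\medskip
\noindent{\bf Proof of Theorem~\ref{polyhedral}.} Fix a finite-dimensional subspace $F\subset X_{\mathcal E}$.

\medskip
\noindent{\sc Claim 1.} \textit{Every $p_\gamma$ is polyhedral on $F$.}

As the spaces $E_i$ are polyhedral, the seminorms $z\mapsto\|z(\gamma)\|$ and
$$r_\beta(z):=\lambda_{\gamma\beta}\|(R_\gamma z)(\beta)\|\quad(\beta\in H_\gamma)$$
are polyhedral on $F$. Each $r_\beta$ vanishes on $\ker q_\gamma$, and $r_\beta(z)\leq2\lambda_{\gamma\beta}\|z\|_\infty$. By Lemma~\ref{domination}, there is a nonempty finite set $A\subset H_\gamma$ with $r_\beta\leq\frac12q_\gamma$ on $F$ for all $\beta\in H_\gamma\setminus A$. Since $q_\gamma=\sup_\beta r_\beta$, it follows that $q_\gamma=\max_{\beta\in A}r_\beta$ on $F$. This proves the claim.

\medskip
\noindent{\sc Claim 2.} \textit{For every $\gamma$ there is $m(\gamma)$ such that $p_\beta\leq p_\gamma$ on $F$ for all $\beta\in U_{\gamma,m(\gamma)}$.}

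We may assume that $\gamma$ has positive rank. All the weights $\lambda_{\gamma\beta}$ are positive, so the seminorms $d_{\gamma,n}$ vanish on $\ker q_\gamma$. By Lemmas~\ref{decay}(b) and~\ref{domination}, there is $m(\gamma)$ such that $d_{\gamma,n}\leq\frac12q_\gamma$ on $F$ for $n>m(\gamma)$. Take such an $n$, a node $\beta\in H_{\gamma(n)}$, and $z\in F$. Write $z=J_\gamma v+R_\gamma z$, where $v=z(\gamma)$. Lemma~\ref{combinatorics}(a) gives $q_\beta(J_\gamma v)=0$, hence $p_\beta(J_\gamma v)\leq\|v\|$. As $H_\beta\subset H_{\gamma(n)}$, inequality \eqref{bound_q} gives $p_\beta(R_\gamma z)\leq\frac32d_{\gamma,n}(z)$. Therefore
$$p_\beta(z)\leq\|z(\gamma)\|+\frac34q_\gamma(z)\leq p_\gamma(z),$$
as claimed.

\medskip
Applying Lemma~\ref{decay}(a) to the vectors of a basis of $F$, we find a nonempty finite union $H$ of sets $H_\gamma$ such that
$$\|z(\beta)\|\leq\frac12\|z\|_\infty\quad(z\in F,\ \beta\notin H).$$
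For $z\in F$ and $\beta\notin H$, this and \eqref{bound_q} imply that
$$p_\beta(z)\leq\|z\|_\infty=\sup_{\delta\in H}\|z(\delta)\|\leq\sup_{\delta\in H}p_\delta(z).$$
So $\|\cdot\|=\sup_{\delta\in H}p_\delta$ on $F$. By Lemma~\ref{combinatorics}(c), the set $H$ is covered by finitely many sets $U_{\gamma_j,m(\gamma_j)}$, $j=1,\dots,k$. By Claim~2, $\|\cdot\|=\max_{j\leq k}p_{\gamma_j}$ on $F$. By Claim~1, this maximum is polyhedral. $\hfill\Box$

\section{Equivalent Norms}

We now show that the spaces $E_i$ cannot be removed from $X_{\mathcal E}$ by changing the norm. Polyhedrality plays no role in the next statement.

\begin{Theorem}\label{rigidity}
Let $\nn{\cdot}$ be any equivalent norm on $X_{\mathcal E}$.
\begin{description}
\item{\rm (a)} Every $E_i$ is linearly isometric to a subspace of $(X_{\mathcal E},\nn{\cdot})$.
\item{\rm (b)} If one of the spaces $E_i$ is $\mathbb R$, then $\nn{\cdot}$ is not strictly convex, and $\partial\nn{\cdot}(y)$ is not norm compact for some $y\neq0$.
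\end{description}
\end{Theorem}

Fix such a norm, and denote its dual norm by the same symbol. For $t\in T$ put
$$M(t)=\sup\big\{\nn{J_\gamma v}\ \big|\ \gamma\in\Gamma,\ t\preceq t(\gamma),\ v\in S_{E_\gamma}\big\}.$$
Since $\|J_\gamma v\|_\infty=\|v\|$, the function $M$ takes its values in a compact subinterval of $(0,+\infty)$. Clearly, $M(s)\leq M(t)$ whenever $t\preceq s$. Two lemmas prepare the proof of the theorem.

\begin{Lemma}\label{stabilize}
There is $t_*\in T$ such that $M(s)=M(t_*)$ for all $s\succeq t_*$.
\end{Lemma}
\noindent{\bf Proof.} Choose $t_1\preceq t_2\preceq\cdots$ with $M(t_{k+1})<\inf_{s\succeq t_k}M(s)+\frac1k$, and let $t_*$ be their union. If $s\succeq t_*$, then
$$M(s)\leq M(t_*)\leq M(t_{k+1})<M(s)+\frac1k$$
for every $k$. $\hfill\Box$

\begin{Lemma}\label{diagonal}
Let $t\in T$, $i\in I$, and let $M_1,M_2,\dots$ be real numbers. Suppose that, for every $n$ and every $s\succeq t$, there are a node $\beta$ with $t(\beta)\succeq s$ and an integer $k$ such that $\nn{J_\beta v_{\beta,k}}\geq M_n$. Then there exist a node $\gamma=(t,i,\pi)$ of positive rank and functionals $f_n\in X_{\mathcal E}^*$ with $\nn{f_n}=1$ such that, for all $m>n\geq1$,
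\begin{equation}\label{three}
f_n(x_{\gamma,n})\geq M_n,\qquad f_n(x_{\gamma,m})=0,\qquad f_n(J_\gamma v_{i,n})\geq M_n.
\end{equation}
\end{Lemma}
\noindent{\bf Proof.} We choose quadruples $\pi_n=(\xi_n,\beta_n,k_n,\sigma_n)$, vectors $x_n$, and functionals $f_n$ by induction. Suppose that they have been chosen for all indices less than $n$.

For $\xi\in\mathbb R$ put $c^\xi=(i,\pi_1,\dots,\pi_{n-1},\xi)$ and
$$W_{n,\xi}=\bigcup\big\{U_{\delta,n-1}\ \big|\ \delta\in\Gamma,\ t(\delta)=t,\ c_n(\delta)=c^\xi\big\}.$$
These sets are pairwise disjoint as $\xi$ varies. Indeed, let $\beta\in U_{\delta,n-1}$ with $\delta$ as above. If $t(\beta)=t$, then $\beta=\delta$, so $\beta$ determines $\xi$. Otherwise, by \eqref{address}, the term of $t(\beta)$ which follows $t$ is $c_m(\delta)$ for some $m\geq n$. By \eqref{label}, this label also determines $\xi$.

Let $Y_{n,\xi}$ be the space of all vectors in $X_{\mathcal E}$ that vanish outside $W_{n,\xi}$. If $z_1,\dots,z_k$ belong to such spaces for $k$ distinct values of $\xi$ and $\|z_j\|_\infty\leq1$, then $\|\sum_j\pm z_j\|_\infty\leq1$ for all choices of signs. So, for a fixed $f\in X_{\mathcal E}^*$, the sums $\sum_j|f(z_j)|$ are uniformly bounded. Hence $f$ vanishes on $Y_{n,\xi}$ for all but countably many $\xi$. We take $\xi_1=0$ and, for $n\geq2$, choose $\xi_n$ so that
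\begin{equation}\label{vanish}
f_{n-1}=0\quad\text{on }Y_{n,\xi_n}.
\end{equation}

Next, apply the hypothesis with $s=t\cat c^{\xi_n}$. It gives $\beta_n$ and $k_n$ such that $t(\beta_n)\succeq s$ and the vector $w:=J_{\beta_n}v_{\beta_n,k_n}$ satisfies $\nn{w}\geq M_n$. Take $g\in\partial\nn{\cdot}(w)$ and choose $\sigma_n\in\{-1,1\}$ so that $f_n:=\sigma_ng$ satisfies
\begin{equation}\label{sign}
f_n\Big(\sum_{m<n}\varphi_{i,m}(v_{i,n})\,x_m\Big)\geq0.
\end{equation}
Put $x_n=\sigma_nw$. Then $f_n(x_n)=\nn{w}\geq M_n$. This completes the induction.

By construction, $\gamma:=(t,i,\pi)$ is a node, $x_{\gamma,n}=x_n$, and $U_{\gamma,n}\subset W_{n+1,\xi_{n+1}}$. By \eqref{vanish}, $f_n$ annihilates every vector of $X_{\mathcal E}$ that vanishes outside $U_{\gamma,n}$. This applies to $x_m$ for $m>n$. By \eqref{def_J}, it also applies to
$$J_\gamma v_{i,n}-\sum_{m\leq n}\varphi_{i,m}(v_{i,n})\,x_m.$$
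As $\varphi_{i,n}(v_{i,n})=1$, inequality \eqref{sign} now gives $f_n(J_\gamma v_{i,n})\geq f_n(x_n)\geq M_n$. $\hfill\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{rigidity}.} Let $t_*$ be given by Lemma~\ref{stabilize}, and put $M_*=M(t_*)$.

(a) Take any $t\succeq t_*$ and $i\in I$. By \eqref{dense} and the choice of $t_*$, the hypothesis of Lemma~\ref{diagonal} holds with $M_n=M_*-\frac1n$. Let $\gamma=(t,i,\pi)$ be the resulting node. The definition of $M(t_*)$ gives $\nn{J_\gamma v}\leq M_*$ for all $v\in S_{E_i}$. On the other hand, \eqref{three} gives $\nn{J_\gamma(\pm v_{i,n})}\geq M_*-\frac1n$. Using \eqref{dense} once more, we obtain
\begin{equation}\label{isometry}
\nn{J_\gamma v}=M_*\|v\|\quad(v\in E_i).
\end{equation}
So $M_*^{-1}J_\gamma$ is the required isometric embedding.

(b) Let $E_i=\mathbb R$, so that $v_{i,n}=1$ for all $n$. We have just found a node satisfying \eqref{isometry} at every address extending $t_*$. Hence the hypothesis of Lemma~\ref{diagonal} holds with $t=t_*$ and $M_n=M_*$ for all $n$. Apply the lemma again, denote the new node by $\gamma$, and put $y=J_\gamma1$. We have $\nn{y}\leq M_*$ and $\nn{x_{\gamma,n}}\leq M_*$. So \eqref{three} shows that $f_n\in\partial\nn{\cdot}(y)$ for every $n$, and that
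$$\nn{f_m-f_n}\geq M_*^{-1}(f_m-f_n)(x_{\gamma,m})\geq1\quad(m>n).$$
Thus $\partial\nn{\cdot}(y)$ is not norm compact. Moreover, $f_1$ takes the value $M_*$ at the distinct points $x_{\gamma,1}$ and $y$. So the segment joining them lies on the sphere of radius $M_*$. $\hfill\Box$

\medskip
Our main result follows at once.

\begin{Theorem}\label{main}
There is a polyhedral Banach space $\mathcal X$ of density $\mathfrak c$ such that, for every equivalent norm $\nn{\cdot}$ on $\mathcal X$, every separable polyhedral Banach space is linearly isometric to a subspace of $(\mathcal X,\nn{\cdot})$.
\end{Theorem}
\noindent{\bf Proof.} Every separable Banach space is isometric to a closed subspace of $C[0,1]$, and there are only $\mathfrak c$ such subspaces. So we can choose a family $\mathcal E$ of polyhedral spaces, indexed by a subset of $\mathbb R$ and including the space $\mathbb R$, which represents every nonzero separable polyhedral Banach space up to isometry. Put $\mathcal X=X_{\mathcal E}$ and apply Theorems~\ref{polyhedral} and~\ref{rigidity}(a). $\hfill\Box$

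\begin{Remark}{\rm No further separable Banach space can be added to the conclusion of Theorem~\ref{main}, because all subspaces of $(\mathcal X,\|\cdot\|)$ are polyhedral. Also, $\mathcal X$ cannot be taken separable. A separable space has an equivalent strictly convex norm, and under that norm it contains no polyhedral plane.}
\end{Remark}

Klee's condition is the weakest one in \eqref{chain}. This raises a question: \textit{Does the obstruction of Theorem~\ref{rigidity}{\rm (b)} disappear under the stronger condition} (V)? The next theorem shows that it does not, even for spaces of continuous functions vanishing at infinity.

\begin{Theorem}\label{CK}
There is a locally compact, locally countable Hausdorff space $K$ of cardinality $\mathfrak c$ with the following properties:
\begin{description}
\item{\rm (a)} $C_0(K)$ has an equivalent norm satisfying {\rm (V)}, which is therefore polyhedral;
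\item{\rm (b)} every equivalent norm on $C_0(K)$ fails to be strictly convex, and its subdifferential at some nonzero point is not norm compact.
\end{description}
\end{Theorem}
\noindent{\bf Proof.} Let $\mathcal E$ consist of the single space $\mathbb R$. The function $y_\gamma:=J_\gamma1$ takes only the values $\pm1$ on $H_\gamma$. By Lemma~\ref{combinatorics}(a), $y_\gamma=y_\gamma(\beta)y_\beta$ on $H_\beta$ whenever $\beta\in H_\gamma$. Put $K=\Gamma\times\{-1,1\}$ and, for $a=(\gamma,\sigma)\in K$,
$$V_{a,m}=\big\{(\beta,\sigma y_\gamma(\beta))\mid\beta\in U_{\gamma,m}\big\},\qquad V_a=V_{a,0}.$$
The above identity shows that
\begin{equation}\label{shrink}
V_b\subset V_{a,m}\quad\text{whenever }b\in V_{a,m}\setminus\{a\}.
\end{equation}
Hence there is a topology on $K$ in which, for each $a$, the sets $V_{a,m}$ form a base of open neighborhoods of $a$.

Each $V_a$ is countable. It is compact by induction on the rank, since $V_a\setminus V_{a,m}$ is a finite union of sets $V_b$ coming from nodes of smaller rank. To see that $K$ is Hausdorff, let $a=(\gamma,\sigma)$ and $b=(\delta,\tau)$ be distinct. If $\gamma=\delta$, then $V_a\cap V_b=\emptyset$. If $\gamma\neq\delta$, then by \eqref{address} we may assume that $\delta\notin H_\gamma$. Lemma~\ref{combinatorics}(b) then gives $V_a\cap V_{b,m}=\emptyset$ for some $m$.

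For $z\in X_{\mathcal E}$ put $\hat z(\beta,\tau)=\tau z(\beta)$. Then $\hat y_\gamma$ is the difference of the characteristic functions of $V_{(\gamma,1)}$ and $V_{(\gamma,-1)}$. So $z\mapsto\hat z$ is an isomorphic embedding of $X_{\mathcal E}$ into $C_0(K)$. By the Hahn--Banach theorem, restriction of functionals maps the subdifferential of a norm at a point of a subspace onto the subdifferential of the restricted norm. Therefore (b) follows from Theorem~\ref{rigidity}(b).

To prove (a), choose for each $a\in K$ weights $\lambda_{ab}\in(0,\frac14]$, $b\in V_a$, of which only finitely many exceed any given positive number. Let $G$ be the set of all functionals
$$z\mapsto\pm z(a)\pm\lambda_{ab}\big(z(b)-z(a)\big)\quad(a\in K,\ b\in V_a)$$
on $C_0(K)$, the two signs being independent. Put $\|z\|=\sup_{g\in G}g(z)$. Then $\|z\|_\infty\leq\|z\|\leq\frac32\|z\|_\infty$. By Milman's theorem, the extreme points of the dual ball lie in the weak$^*$ closure of $G$. So it suffices to show that, if $\|z\|=1$, there is no sequence $g_k\in G$ with $g_k(z)$ strictly increasing to $1$.

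Suppose that there is one, and let $a_k,b_k$ be the points defining $g_k$. Since $g_k(z)\leq|z(a_k)|+\frac12$, the points $a_k$ eventually lie in the compact set $\{|z|\geq\frac14\}$. As $K$ is first countable, we may assume that $a_k\to a$, and that either $a_k=a$ for all $k$ or $a_k\neq a$ for all $k$. In the first case, each point occurs at most four times among the $b_k$, so $\lambda_{a_kb_k}\to0$. In the second case, $b_k\to a$ by \eqref{shrink}. In both cases $a_k,b_k\in V_a$ for large $k$, and
$$\lambda_{a_kb_k}\big(z(b_k)-z(a_k)\big)\to0.$$
It follows that $|z(a)|=1$. But $|z(a)|+\lambda_{ab}|z(b)-z(a)|\leq1$ for all $b\in V_a$, so $z$ is constant on $V_a$. Hence $g_k(z)\in\{-1,1\}$ for all large $k$, a contradiction. $\hfill\Box$

\section{Subdifferentials, Normal Cones, and Tilings}

This section answers the questions stated in the Introduction. Throughout, $\mathcal X$ is the space constructed in the proof of Theorem~\ref{main}, and $Y$ denotes either $\mathcal X$ or the space $C_0(K)$ with the norm of Theorem~\ref{CK}(a). In both cases $Y$ is a polyhedral Banach space.

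\medskip
Recall that a norm is \textit{LFC} if every $x\neq0$ has a neighborhood on which the norm is a function of finitely many continuous linear functionals.

\begin{Theorem}\label{no_norm}
The space $Y$ has no equivalent norm with any one of the following properties: G\^ateaux differentiability off the origin, strict convexity, LFC, $(\Delta)$, {\rm (IV)}.
\end{Theorem}
\noindent{\bf Proof.} By Theorems~\ref{rigidity}(b) and~\ref{CK}(b), an equivalent norm on $Y$ is never strictly convex, and its subdifferential at some $y\neq0$ is not norm compact. This subdifferential is closed and bounded, so it is infinite-dimensional. If the norm were G\^ateaux differentiable at $y$, it would be a singleton. If the norm depended only on $f_1,\dots,f_k$ near $y$, every subgradient would vanish on $\bigcap_j\ker f_j$, and hence would belong to the span of $f_1,\dots,f_k$. Under $(\Delta)$, the subdifferential would be finite-dimensional by the Krein--Milman theorem. Finally, (IV) implies $(\Delta)$ by \cite[Observation~3.5]{FV}. $\hfill\Box$

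\medskip
Symmetry is not essential here. A \textit{convex body} is a closed convex set with nonempty interior. The \textit{normal cone} to a convex set $D\subset Y$ at $x\in D$ is
$$N_D(x)=\{f\in Y^*\mid f(u-x)\leq0\ \ \forall u\in D\}.$$
As in \cite[Section~4]{LYY}, we consider $Y^*$ with the weak$^*$ topology. By the representation theorem of Luan and Yen \cite{LY} (see also \cite[Section~2]{LYY}), a nonempty gpcs is the sum of the convex hull of a finite set, a finitely generated cone, and a closed linear subspace. In particular, a gpcs containing no line is finite-dimensional. The next result should be compared with \cite[Theorem~4.1 and Proposition~4.15]{LYY}.

\begin{Theorem}\label{normal}
Every bounded convex body $D\subset Y$ has a point $x$ at which $N_D(x)$ is not a generalized polyhedral convex set. Every continuous convex function $\psi:Y\to\mathbb R$ with bounded sublevel sets has a point $x$ at which $\partial\psi(x)$ is not a generalized polyhedral convex set.
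\end{Theorem}
\noindent{\bf Proof.} We may assume that $0\in{\rm int}\,D$. Let $\mu$ be the Minkowski functional of $D$. Then $\nn{z}:=\mu(z)+\mu(-z)$ is an equivalent norm, so $\partial\nn{\cdot}(y)$ is infinite-dimensional for some $y\neq0$. The Moreau--Rockafellar theorem gives
$$\partial\nn{\cdot}(y)=\partial\mu(y)-\partial\mu(-y).$$
Replacing $y$ by $-y$ if necessary, we may assume that $\partial\mu(y)$ is infinite-dimensional. For $x=y/\mu(y)$ we have $\partial\mu(y)\subset N_D(x)$. So $N_D(x)$ is infinite-dimensional. It contains no line, because ${\rm int}\,D\neq\emptyset$. Hence it is not a gpcs.

For the second assertion, apply this argument to $D=\{z\mid\psi(z)\leq\psi(0)+1\}$. The resulting point $x$ lies on the boundary of $D$, so $\psi(x)=\psi(0)+1$. Slater's condition holds, and therefore $N_D(x)$ is the cone generated by $\partial\psi(x)$. Thus $\partial\psi(x)$ is infinite-dimensional. It is also bounded, so it is not a gpcs. $\hfill\Box$

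\medskip
A \textit{tiling} of $Y$ is a covering by convex bodies with pairwise disjoint interiors. It is \textit{locally finite} if each point has a neighborhood meeting only finitely many tiles. The following corollary is a consequence of Theorem~\ref{no_norm} and \cite[Theorem~B]{DRRS}. We include the short argument for the direction that we need.

\begin{Corollary}\label{tiling}
The space $Y$ has no locally finite tiling by bounded convex bodies.
\end{Corollary}
\noindent{\bf Proof.} Suppose that $D$ is a member of such a tiling, and let $x\in D$. Take an open neighborhood $W$ of $x$ which meets, besides $D$, only the tiles $D_1,\dots,D_k$. By the separation theorem, there are closed half-spaces $P_j\supset D$ with $D_j\cap{\rm int}\,P_j=\emptyset$. Let $P=\bigcap_jP_j$. A point of $W\cap{\rm int}\,P$ lies in no tile other than $D$, so it lies in $D$. Since ${\rm int}\,P$ is dense in $P$, we get $W\cap P=W\cap D$. Hence $N_D(x)=N_P(x)$, which is a gpcs by \cite[Theorem~4.1]{LYY}. As $x\in D$ was arbitrary, this contradicts Theorem~\ref{normal}. $\hfill\Box$

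\medskip
For the space $\mathcal X$ one can say more. A norm is \textit{strongly subdifferentiable} if, at each point $x$ of the unit sphere, the quotients $(\|x+sh\|-\|x\|)/s$ converge as $s\to0^+$ uniformly over unit vectors $h$.

\begin{Proposition}\label{no_VI}
No equivalent norm on $\mathcal X$ is strongly subdifferentiable or satisfies {\rm (VI)}.
\end{Proposition}
\noindent{\bf Proof.} Both properties pass to subspaces. By Theorem~\ref{main}, it suffices to exhibit one separable polyhedral Banach space which has neither of them. On $E=\mathbb R\times c_0$ put $q(z)=\sup_{n\geq1}4^{-n}|z_n|$ and
$$\|(a,z)\|=\max\Big\{|a|+q(z),\ \sup_{n\geq1}\big[(1-2^{-n})|a|+|z_n|\big]\Big\}.$$
On a finite-dimensional subspace, Lemma~\ref{domination} gives $|z_n|\leq\frac12q(z)$ for all large $n$. So only finitely many indices matter in each of the two suprema, and $E$ is polyhedral.

Let $x=(1,0)$ and $h_n=(0,e_n)$, where $e_n$ is the $n$th unit vector of $c_0$. These vectors have norm one, and
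$$\|x+sh_n\|=\max\{1+4^{-n}s,\ 1-2^{-n}+s\}\quad(s\geq0).$$
The directional derivative at $x$ in the direction $h_n$ is $4^{-n}$, whereas the difference quotient at $s_n=2^{1-n}$ is at least $\frac12$. So the norm is not strongly subdifferentiable. Moreover, it is not affine on the segment joining $x$ to $y_n:=x+s_nh_n$. Hence $[x,y_n/\|y_n\|]$ does not lie in $S_E$, although $y_n/\|y_n\|\to x$. So (VI) fails as well. $\hfill\Box$

\medskip
Combining Theorems~\ref{CK} and~\ref{no_norm} with Proposition~\ref{no_VI}, we see that the isomorphic equivalence of the conditions in \eqref{chain}, which holds for separable spaces, fails in general.

\begin{Corollary}
Among the Banach spaces of density $\mathfrak c$, there is one which satisfies {\rm (V)} and has no equivalent norm satisfying {\rm (IV)}, and there is one which is polyhedral and has no equivalent norm satisfying {\rm (VI)}.
\end{Corollary}

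\begin{Remark}{\rm Our results do not decide whether every space satisfying (VI) has an equivalent norm satisfying (V). Nor do they decide whether a space as in Theorem~\ref{no_norm} can have density $\aleph_1$ when the continuum hypothesis fails.}
\end{Remark}

\begin{thebibliography}{99}

\bibitem{BS} J.~F. Bonnans and A. Shapiro, \textit{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{Day} M.~M. Day, \textit{Strict convexity and smoothness of normed spaces}, Trans. Amer. Math. Soc. \textbf{78} (1955), 516--528.

\bibitem{DRRS} C.~A. De Bernardi, H. del R\'{\i}o, T. Russo, and J. Somaglia, \textit{Polyhedral normed spaces: the structural theorem and locally finite tilings}, preprint, arXiv:2609.29279, 2026.

\bibitem{DFH} R. Deville, V.~P. Fonf, and P. H\'ajek, \textit{Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces}, Israel J. Math. \textbf{105} (1998), 139--154.

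\bibitem{DP} R. Durier and P.~L. Papini, \textit{Polyhedral norms in an infinite dimensional space}, Rocky Mountain J. Math. \textbf{23} (1993).

\bibitem{EH} G. Elekes and G. Hoffmann, \textit{On the chromatic number of almost disjoint families of countable sets}, in: Infinite and Finite Sets, Colloq. Math. Soc. J\'anos Bolyai \textbf{10}, North-Holland, Amsterdam, 1975.

\bibitem{Fonf} V.~P. Fonf, \textit{Three characterizations of polyhedral Banach spaces}, Ukrainian Math. J. \textbf{42} (1990), 1145--1148.

\bibitem{FPST1} V.~P. Fonf, A.~J. Pallares, R.~J. Smith, and S. Troyanski, \textit{Polyhedral norms on non-separable Banach spaces}, J. Funct. Anal. \textbf{255} (2008), 449--470.

\bibitem{FPST2} V.~P. Fonf, A.~J. Pallares, R.~J. Smith, and S. Troyanski, \textit{Polyhedrality in pieces}, J. Funct. Anal. \textbf{266} (2014), 247--264.

\bibitem{FV} V.~P. Fonf and L. Vesel\'y, \textit{Infinite-dimensional polyhedrality}, Canad. J. Math. \textbf{56} (2004), 472--494.

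\bibitem{Hajek} P. H\'ajek, \textit{Smooth norms that depend locally on finitely many coordinates}, Proc. Amer. Math. Soc. \textbf{123} (1995), 3817--3821.

\bibitem{Haydon90} R. Haydon, \textit{A counterexample to several questions about scattered compact spaces}, Bull. London Math. Soc. \textbf{22} (1990), 261--268.

\bibitem{Haydon99} R. Haydon, \textit{Trees in renorming theory}, Proc. London Math. Soc. \textbf{78} (1999), 541--584.

\bibitem{Klee} V. Klee, \textit{Polyhedral sections of convex bodies}, Acta Math. \textbf{103} (1960), 243--267.

\bibitem{LYY} N.~N. Luan, J.-C. Yao, and N.~D. Yen, \textit{On some generalized polyhedral convex constructions}, Numer. Funct. Anal. Optim. \textbf{39} (2018), 537--570. Statements are numbered as in the arXiv version of May 2017.

\bibitem{LY} N.~N. Luan and N.~D. Yen, \textit{A representation of generalized convex polyhedra and applications}, Optimization \textbf{69} (2020), 471--492.

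\bibitem{Maserick} P.~H. Maserick, \textit{Convex polytopes in linear spaces}, Illinois J. Math. \textbf{9} (1965), 623--635.

\bibitem{Partington} J.~R. Partington, \textit{Equivalent norms on spaces of bounded functions}, Israel J. Math. \textbf{35} (1980), 205--209.

\bibitem{Rockafellar} R.~T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{Shelah} S. Shelah, \textit{Black boxes}, preprint, arXiv:0812.0656.

\end{thebibliography}

\end{document}
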